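# Best-of-Both-Worlds Policy Optimization for CMDPs without Slater's Condition, and Tight Rates between the Two Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online *constrained Markov decision processes* (CMDPs) with unknown transitions, adversarial rewards and *bandit feedback*. Stradi et al. (2024b) gave a policy optimization algorithm for both stochastic and adversarial constraints. Its bounds scale as $\sqrt T/\rho^2$, where $\rho$ is the Slater parameter. Later work removed $\rho$ from the bounds, but it solves a convex program in every episode and its competitive ratio can be zero even when $\rho$ is constant. We give a policy optimization algorithm with $\widetilde{\mathcal O}(\sqrt T)$ violation and $\widetilde{\mathcal O}(\sqrt T)$ regret against every policy that is feasible in expectation at each episode, with no dependence on $\rho$. In particular, it earns a $\rho/(\rho+H)$ fraction of the *unconstrained* optimum when the constraints are adversarial. The algorithm also covers the regimes between the two worlds. If the constraints deviate from stationarity by an unknown total amount $C$, it has $\widetilde{\mathcal O}(\sqrt T+C/\rho)$ regret against the best policy that is feasible on average, and $\widetilde{\mathcal O}(\sqrt T+C)$ *positive* violation. Both terms in $C$ are necessary. The previous regret bound was $\widetilde{\mathcal O}(\sqrt T+C\sqrt T)$, for a single state only.

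## 1 Introduction

A CMDP (Altman, 1999) models an agent that collects rewards while keeping several expected costs below given thresholds. In the online version (Efroni et al., 2020), the agent learns over $T$ episodes of length $H$. It is judged by its *regret* and by its cumulative constraint *violation*.

What can be achieved depends on how the constraints are generated. If they are stochastic, both quantities can be of order $\sqrt T$. If they are adversarial, the two cannot both be sublinear when the baseline only has to be feasible on average (Mannor et al., 2009). One then competes with a fraction of the optimum, or with policies that are feasible at every episode. A *best-of-both-worlds* algorithm gives the appropriate guarantee without being told the regime.

Three results describe the state of the art for such algorithms under bandit feedback.

- Stradi et al. (2024b) use policy optimization. Their bounds are of order $\sqrt T/\rho^2$ when $\rho\gtrsim T^{-1/8}$. For smaller $\rho$ they are of order $T^{3/4}$, and no competitive ratio is stated.
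- Stradi et al. (2025) remove $\rho$ from the bounds by optimizing over occupancy measures. For stochastic constraints they also control the positive violation, in which safe episodes do not offset unsafe ones. Their competitive ratio depends on a smaller margin $\rho'\le\rho$, which must hold at every state-action pair that the safe policy visits.
- Stradi et al. (2026) allow constraints with an unknown corruption $C$ in multi-armed bandits. They obtain regret $\widetilde{\mathcal O}(\sqrt T+C/\rho)$ when the constraints are fully observed, but only $\widetilde{\mathcal O}(\sqrt T+C\sqrt T)$ under bandit feedback.

### 1.1 Original Contributions

We improve on all three results with an algorithm that knows neither the regime, nor $\rho$, nor $C$ (Theorem 5). The table omits logarithms and the size of the CMDP.

| Constraints | Quantity | Earlier best-of-both-worlds bounds (Stradi et al.) | This paper |
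|---|---|---|---|
| stochastic | regret and violation | $\min\{\sqrt T/\rho^2,T^{3/4}\}$ by policy optimization (2024b); $\sqrt T$ by convex programs (2025) | $\sqrt T$ by policy optimization |
| stochastic | positive violation | $\sqrt T$ by convex programs (2025) | $\sqrt T$ by policy optimization |
| adversarial | ratio; additive error and violation | $\frac{\rho}{\rho+H}$; $\sqrt T/\rho^2$ (2024b), or $\frac{\rho'}{\rho'+H}$; $\sqrt T$ (2025) | $\frac{\rho}{\rho+H}$; $\sqrt T$ |
| adversarial | regret against the weaker baseline | $\min\{\sqrt T/\rho^2,T^{3/4}\}$ (2024b) | $\sqrt T$ |
| corrupted | regret | $\sqrt T+C\sqrt T$, one state (2026) | $\sqrt T+C/\rho$ |
| corrupted | positive violation | $\sqrt T+C$, one state (2026) | $\sqrt T+C$ |

Theorem 10 shows that the terms $C/\rho$ and $C$ cannot be improved.

The algorithm is a black-box reduction to unconstrained adversarial MDPs, and it needs no interval regret guarantee. It rests on three ideas.

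1. A primal-dual run that accumulates large violation has large *negative* regret. This pays for restarting with a doubled penalty.
2. The dual player may look at the current policy and switch a constraint on only when an empirical model predicts a violation. The primal player is still charged the true cost. A good model then controls the positive violation, and a bad model cannot penalize a feasible comparator.
3. The negative regret also pays for episodes of a second learner that searches for a safe policy. These episodes cancel the predicted violation. The penalty is doubled only when that search fails, so it stays below $\mathcal O(H/\rho)$.

The third idea requires a coin flip between two Markov policies at the start of an episode. The positive violation in Theorem 5 is that of the resulting mixture, which for a single state is the usual definition. Theorem 4 gives a simpler algorithm without coin flips. It attains every row of the table except the corrupted regret bound. We do not claim optimal dependence on the size of the CMDP.

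### 1.2 Related Works

Best-of-both-worlds guarantees for general long-term constraints are due to Castiglioni et al. (2022), who follow a play phase with a recovery phase. Stradi et al. (2024a) treat CMDPs with full feedback. Bernasconi et al. (2024a) show that negative primal regret can break the plain primal-dual scheme, and they use interval regret to prevent this. Here the negative regret is spent instead. The algorithm of Stradi et al. (2025) extends the single-state method of Bernasconi et al. (2024b). Stradi et al. (2024d) study corrupted CMDPs, but their corruption includes the rewards, so adversarial rewards are not covered.

Slater-free $\sqrt T$ rates are known under richer feedback. Sinha and Vaze (2024) obtain them in online convex optimization with an exponential potential. Yu et al. (2026a) handle stochastic constraints by discounting part of the accumulated violation to pay for growing multipliers. Our first idea is a discrete, black-box counterpart of that device. Aggarwal (2026) allows noisy values and gradients, with bounds in expectation, and Yu et al. (2026b) treat adversarial linear CMDPs with full information. The latter paper also reports Slater-free $\sqrt T$ bounds by Roy et al. (2026) for tabular adversarial CMDPs. We know that work only through this report, so we claim no priority for the weaker-baseline result taken alone.

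Our primal regret minimizer is the algorithm of Luo et al. (2021), with the transition analysis of Jin et al. (2020). Randomizing between a learned policy and a safe one appears in Stradi et al. (2024c). Charging a move toward feasibility to a penalty term is familiar from the reductions of Cutkosky and Orabona (2018) and Mhammedi (2022).

## 2 Problem Setting

### 2.1 Online Constrained Markov Decision Processes

The state space $X$ is divided into layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $A$ is the action set. An unknown kernel $P$ moves from each layer to the next. Vectors are indexed by pairs $(x,a)$ with $x\ne x_H$. A reward vector $r$ has entries in $[0,1]$. A constraint matrix $G$ has entries in $[-1,1]$, columns $g_1,\dots,g_m$ and rows $G[x,a]$.

> **Algorithm 1: Learner-Environment Interaction.** For $t=1,\dots,T$:
> 1. The environment selects a distribution $\mathcal D_t$ over pairs $(r,G)$, possibly depending on all earlier episodes.
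> 2. The learner selects a Markov policy $\pi_t$ from its own past observations, possibly using a fresh coin.
> 3. A pair $(r_t,G_t)\sim\mathcal D_t$ is drawn. Independently, a trajectory $(x_{t,h},a_{t,h})_{h<H}$ is drawn from $P$ and $\pi_t$.
> 4. The learner sees the trajectory and the entries of $r_t$ and $G_t$ along it.

Let $\overline G_t$, with columns $\overline g_{t,i}$, be the mean of $G_t$ under $\mathcal D_t$. The constraints are *stochastic* if $\overline G_t$ is one fixed matrix. Arbitrary *adversarial* sequences correspond to $\overline G_t=G_t$.

The occupancy measure $q^{P',\pi}(x,a)$ is the probability that $\pi$ visits $(x,a)$ under the kernel $P'$. The set $\Delta(M)=\{q^{P,\pi}\}_\pi$ is a convex polytope (Altman, 1999), and its elements satisfy $\|q\|_1=H$. Let $\mathcal F_t$ contain everything before episode $t$, together with $\mathcal D_t$. We write
$$q_t=q^{P,\pi_t},\qquad \overline q_t=\mathbb E[q_t\mid\mathcal F_t],\qquad y_t=\sum_{h<H}G_t[x_{t,h},a_{t,h}]\in[-H,H]^m .$$
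If no coin is used, then $\overline q_t=q_t$.

### 2.2 Offline Baseline

Let $\overline G=\frac1T\sum_t\overline G_t$. The baseline $q^*$ maximizes $\sum_t r_t^\top q$ over the $q\in\Delta(M)$ with $\overline G^\top q\le0$. We state all results for the realized rewards. For stochastic rewards, replacing them by their means adds an Azuma–Hoeffding term $\widetilde{\mathcal O}(H\sqrt T)$.

### 2.3 Online Learning Problem

For $z\in\mathbb R^m$, let $\phi(z)=\max\{0,z_1,\dots,z_m\}$.

**Definition 1.** The regret against $q\in\Delta(M)$, the violation and the positive violation are
$$R_T(q)=\sum_{t=1}^T r_t^\top(q-q_t),\qquad V_T=\max_{i\in[m]}\sum_{t=1}^T g_{t,i}^\top q_t,\qquad V_T^+=\sum_{t=1}^T\phi\big(\overline G_t^\top\overline q_t\big).$$

### 2.4 Feasibility

**Definition 2.** The Slater parameter, the infeasibility of $q$ and the corruption are
$$\rho=\max_{q\in\Delta(M)}\min_{t,i}\big(-\overline g_{t,i}^\top q\big),\qquad D(q)=\sum_{t=1}^T\phi\big(\overline G_t^\top q\big),\qquad C=\min_G H\sum_{t=1}^T\|\overline G_t-G\|_\infty .$$
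Here $\|\cdot\|_\infty$ is the largest absolute entry. We write $q^\circ$ and $G^\circ$ for the two optimizers, and set $D_{\min}=\min_qD(q)$.

In both of their regimes, $\rho$ is the parameter of Stradi et al. (2024b). Slater's condition is $\rho>0$. Plain feasibility is $\rho\ge0$, which is equivalent to $D_{\min}=0$. For a set $I$ of episodes, $R_I(q)$ and $D_I(q)$ denote the sums restricted to $I$.

## 3 A Restarted Primal-Dual Approach

### 3.1 Primal Regret Minimizer

**Definition 3.** A *primal regret minimizer* with bound $\mathcal R(T,\delta)$ is a deterministic rule that maps past trajectories, and the losses seen along them, to a Markov policy. It must have the following property. Let losses $\ell_1,\dots,\ell_T$ with entries in $[0,1]$ come from any randomized adaptive process that fixes $\ell_t$ before trajectory $t$ is drawn. Then, with probability at least $1-\delta$,
$$\sum_{t=1}^T\ell_t^\top(q_t-q)\le\mathcal R(T,\delta)\qquad\text{for all }q\in\Delta(M).$$

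Throughout, $\delta\in(0,1)$ and $\iota=\ln(20m|X|^2|A|T/\delta)$.

**Theorem 1** (after Luo et al., 2021). *Policy optimization with dilated bonuses is a primal regret minimizer with*
$$\mathcal R(T,\delta)=\mathcal O\big(\iota H^2|X|\sqrt{|A|T}+\iota^2H^3|X|^3|A|\big).$$

This algorithm uses only dynamic programming and exponential weights at each state. Appendix B includes a proof, because we need adaptive losses and all comparators at once.

Fix any primal regret minimizer and define
$$\xi=H\sqrt{2T\iota},\qquad E=H\left\lceil\frac{3\mathcal R(T,\delta/(2T))+3\xi}{H}\right\rceil,\qquad L=1+\lceil\log_2T\rceil .$$
We often use $2H\le\xi\le E/3$. With Theorem 1, $E=\widetilde{\mathcal O}(H^2|X|\sqrt{|A|T}+H^3|X|^3|A|)$.

### 3.2 A Single Run

Let $\widehat P_t$ and $\widehat G_t$ be the empirical transitions and empirical mean costs from all episodes before $t$. At unvisited pairs they are uniform and zero, respectively. They are never reset. The predicted cost of a policy $\pi$ is
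$$\widehat y_t(\pi)=\widehat G_t^\top q^{\widehat P_t,\pi}\in[-H,H]^m.$$

A *run* has a reward weight $\kappa\in[0,1]$ and a target margin $\theta\in[0,H]$. The quantity $1/\kappa$ plays the role of the scale of the Lagrange multipliers.

> **Algorithm 2: `Run`$(\kappa,\theta)$.** The run holds a fresh copy of the primal regret minimizer and scores $Z_0=\dots=Z_{m+1}=0$. At episode $t$, its *predicted violation* is $v_t=\phi(\widehat y_t(\pi)+\theta\mathbf 1)$, where $\pi$ is the current policy of that copy. A *step* at episode $t$ does the following.
> 1. Set $\pi_t=\pi$, $u_{t,0}=0$ and $u_{t,i}=e_i$ (the $i$-th unit vector) for $i\in[m]$. Let $u_{t,m+1}$ be one of these $m+1$ vectors satisfying $u_{t,m+1}^\top(\widehat y_t(\pi_t)+\theta\mathbf 1)=v_t$.
> 2. Set $\lambda_t=\sum_je^{\mu Z_j}u_{t,j}\big/\sum_je^{\mu Z_j}$, where $\mu=H^{-1}\sqrt{2\ln(m+2)/T}$.
> 3. Play $\pi_t$. Give the primal copy the trajectory and the values along it of $\ell_t=(2\cdot\mathbf 1-\kappa r_t+G_t\lambda_t)/3$.
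> 4. Add $u_{t,j}^\top(y_t+\theta\mathbf 1)$ to $Z_j$, for every $j$.
> 5. If $\max_jZ_j\ge4E$, the run *halts* and takes no further steps.

Let $\varepsilon_t=\|\widehat y_t(\pi_t)-\overline G_t^\top q_t\|_\infty$ be the prediction error. Appendix A defines a *good event* of probability at least $1-\delta$, for either meta-algorithm below.

**Lemma 2.** *On the good event, consider any run. Let $I$ be the set of episodes in which it steps, and let $Z\ge0$ be its final largest score. Then:*

*(a) $\kappa R_I(q)+Z\le E+\sum_{t\in I}\phi(\overline G_t^\top q+\theta\mathbf 1)$ for every $q\in\Delta(M)$;*

*(b) $\sum_{t\in I}(y_{t,i}+\theta)\le4E+2H$ for every $i\in[m]$;*

*(c) $\sum_{t\in I}v_t\le5E+\sum_{t\in I}\varepsilon_t$.*

By (a), a halted run with $\theta=0$ has regret at most $-3E/\kappa$ against any $q$ with $D(q)=0$. This does not depend on the quality of the predictions. They matter only for the positive violation, through the next lemma.

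**Lemma 3.** *On the good event, $\sum_{t=1}^T\varepsilon_t\le W:=10\iota\big(H|X|\sqrt{|A|T}+C\big)$.*

### 3.3 Meta-Algorithms

The first meta-algorithm doubles the penalty whenever a run halts.

> **Algorithm 3: `Restart`.** For $k=0,1,2,\dots$, create `Run`$(2^{-k},0)$ and step it until it halts. Stop after episode $T$.

Its penalty may grow far beyond $H/\rho$, and a corrupted episode is then expensive. The second meta-algorithm avoids this. At each *level* $k$ it keeps a *safety run*, which ignores rewards and aims at the margin $\theta=2^{-k}H$. A level is divided into *cycles*. Each cycle has a new *reward run* and a stock of $n$ tokens, and one token buys one step of the safety run.

> **Algorithm 4: `Shield`.** Stop after episode $T$. For $k=0,1,2,\dots$, set $\theta=2^{-k}H$ and create the safety run `Run`$(0,\theta)$. Repeat the following cycle until, at the end of a cycle, the safety run has halted.
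> 1. Create the reward run `Run`$(2^{-k-3},0)$ and set $n=8E/\theta$, which is an integer.
> 2. While $n>0$ or the reward run has not halted, play the next episode $t$ as follows.
>    - If $n=0$, set $p_t=0$. The episode is *exposed*.
>    - If the reward run has halted, set $p_t=1$.
>    - Otherwise set $p_t=v_t^{\mathsf r}/(v_t^{\mathsf r}+\theta)$, where $v_t^{\mathsf r}$ is the predicted violation of the reward run. The episode is *mixed*.
>    - Draw $\sigma_t\sim\mathrm{Bernoulli}(p_t)$. If $\sigma_t=0$, step the reward run. If $\sigma_t=1$, step the safety run and decrease $n$ by one.
>    - If the safety run has halted, set $n=0$.

In a mixed episode, $(1-p_t)v_t^{\mathsf r}=p_t\theta$. The margin of the safety run therefore cancels the predicted violation within that episode.

## 4 Theoretical Analysis

We state the two general guarantees first and then specialize them.

**Theorem 4.** *In any environment, with probability at least $1-\delta$, `Restart` has $R_T(q)\le3E$ for every $q\in\Delta(M)$ with $D(q)\le2E$, and*
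$$V_T\le5EL+3D_{\min},\qquad V_T^+\le5EL+3D_{\min}+2W.$$

**Theorem 5** (main result). *Suppose that $\rho\ge0$. With probability at least $1-\delta$, `Shield` satisfies*
$$R_T(q)\le16E+\frac{16H}{\rho}D(q)\quad\text{for every }q\in\Delta(M),\qquad V_T\le9EL,\qquad V_T^+\le11EL+2W.$$
*When $\rho=0$, the ratio $D(q)/\rho$ is read as $0$ if $D(q)=0$, and as $+\infty$ otherwise.*

Each corollary below holds with probability at least $1-\delta$.

### 4.1 Stochastic Setting

**Corollary 6.** *If the constraints are stochastic and feasible, both algorithms have $R_T(q^*)\le16E$, $V_T\le9EL$ and $V_T^+\le11EL+20\iota H|X|\sqrt{|A|T}$.*

These bounds do not involve $\rho$, and they depend on $m$ only logarithmically.

With Theorem 1 their leading term is $\widetilde{\mathcal O}(H^2|X|\sqrt{|A|T})$. Stradi et al. (2025) have $H|X|^2\sqrt{|A|T}$ for the regret, which is at least as large, and $H|X|\sqrt{|A|T}$ for the violations, which is smaller by a factor $H$. That factor comes only from the choice of primal algorithm. Against adaptive losses, the occupancy-measure method of Lee et al. (2020, Theorem 4.1) has high-probability regret $\widetilde{\mathcal O}(H|X|\sqrt{|A|T})$, plus terms polylogarithmic in $T$. Using it gives that leading term for all three quantities.

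### 4.2 Adversarial Setting

**Corollary 7.** *If $\rho\ge0$, both algorithms have $V_T\le9EL$ and*
$$\sum_{t=1}^Tr_t^\top q_t\ \ge\ \frac{\rho}{\rho+H}\max_{q\in\Delta(M)}\sum_{t=1}^Tr_t^\top q-16E.$$

Stradi et al. (2025) prove such a bound with $\rho$ replaced by
$$\rho'=H\max_{q\in\Delta(M)}\ \min_{(x,a):\,q(x,a)>0}\ \min_{t,i}\big(-g_{t,i}(x,a)\big)\le\rho.$$
To see the difference, take $H=1$ and two actions with cost vectors $(0,-1)$ and $(-1,0)$. Then $\rho=1/2$ and $\rho'=0$, so the guaranteed fraction rises from $0$ to $1/3$.

#### 4.2.1 A Weaker Baseline

**Corollary 8.** *If $\rho\ge0$, both algorithms have $V_T\le9EL$, and $R_T(q)\le16E$ for every $q$ with $\overline G_t^\top q\le0$ at all episodes.*

### 4.3 Between the Two Worlds

**Corollary 9.** *If $\rho>0$, then for arbitrary rewards `Shield` satisfies*
$$R_T(q^*)\le16E+\frac{32HC}{\rho},\qquad V_T\le9EL,\qquad V_T^+\le11EL+20\iota\big(H|X|\sqrt{|A|T}+C\big).$$

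For $H=1$ this is the setting of Stradi et al. (2026), with the same $\rho$. They measure corruption by $C'=\max_i\min_g\sum_t\|\overline g_{t,i}-g\|_1$, and $C'/|A|\le C\le mC'$. In their notation, the regret term of order $C'\sqrt T$ becomes $\mathcal O(mC'/\rho)$.

Both dependences on $C$ are necessary.

**Theorem 10.** *Let $H=m=1$.*

*(i) Let $\rho\in(0,1]$, $U\ge0$ and $c=2n\rho$ for an integer $1\le n\le T/2$. Suppose that an algorithm has $\mathbb E R_T(q^*)\le U$ and $\mathbb EV_T\le U$ on all two-action instances with $C=0$ and Slater parameter $\rho$. Then, on some instance with Slater parameter $\rho$ and $C\le c$, it has $\mathbb ER_T(q^*)\ge(c-12U)/(8\rho)$.*

*(ii) For every algorithm and every integer $1\le n\le T$, some three-action instance has $\rho\ge1/12$, $C\le n/2$ and $\mathbb EV_T^+\ge n/24$.*

## References

- V. Aggarwal (2026). Constrained online learning with noisy constraint values. arXiv:2609.06921.
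- E. Altman (1999). *Constrained Markov Decision Processes*. Chapman & Hall.
- M. Bernasconi, M. Castiglioni, A. Celli (2024a). No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.
- M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco (2024b). Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.
- M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti (2022). A unifying framework for online optimization with long-term constraints. NeurIPS.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- A. Cutkosky, F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. COLT.
- Y. Efroni, S. Mannor, M. Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu (2020). Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML.
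- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang (2020). Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. arXiv:2006.08040.
- H. Luo, C.-Y. Wei, C.-W. Lee (2021). Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS.
- S. Mannor, J. Tsitsiklis, J. Y. Yu (2009). Online learning with sample path constraints. JMLR 10.
- Z. Mhammedi (2022). Efficient projection-free online convex optimization with membership oracle. COLT.
- Roy et al. (2026). As reported in Table 1 of Yu et al. (2026b).
- A. Sinha, R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS.
- F. E. Stradi et al. (2024a). Online learning in CMDPs: handling stochastic and adversarial constraints. ICML.
- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti (2024b). Best-of-both-worlds policy optimization for CMDPs with bandit feedback. arXiv, October 2024.
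- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti (2024c). Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672.
- F. E. Stradi et al. (2024d). Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372.
- F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, N. Gatti (2025). Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- K. Yu, J. Lee, D. Lee (2026a). Constrained online convex optimization without Slater's condition. arXiv:2606.31480.
- K. Yu, H. Wei, D. Lee (2026b). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.

## Appendix

- Appendix A collects the concentration tools and defines the good event.
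- Appendix B proves Theorem 1.
- Appendix C proves Lemmas 2 and 3.
- Appendix D proves Theorems 4 and 5 and their corollaries.
- Appendix E proves Theorem 10.

## A Dictionary of Events

Let $\mathbb I_t(x,a)$ indicate a visit to $(x,a)$ in episode $t$, and let $N_t(x,a)=\max\{1,\sum_{s<t}\mathbb I_s(x,a)\}$. Let $h(x)$ be the layer of $x$. We write $q(x)=\sum_aq(x,a)$, and $q(\cdot\mid z)$ for the occupancy when the episode starts at $z$. Since $|X|\ge2$, we have $\iota\ge4+\ln T$.

Replacing $P'$ by $P$ one layer at a time gives the standard identity
$$q^{P',\pi}(x)-q^{P,\pi}(x)=\sum_{z,a,z'}q^{P,\pi}(z,a)\,(P'-P)(z'|z,a)\,q^{P',\pi}(x\mid z').\tag{1}$$

We use the Azuma–Hoeffding inequality in the following form. Consider $n$ martingale differences, each conditionally confined to an interval of length $2c$. Their sum exceeds $c\sqrt{2n\iota}$ with probability at most $e^{-\iota}$.

**Lemma 11.** *Let $Y_1,\dots,Y_T$ be bounded and adapted, and let $\mathbb E_t$ be the expectation given the past. Let $\zeta>0$ satisfy $\zeta Y_t\le1$ for all $t$. With probability at least $1-e^{-\iota}$,*
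$$\sum_t(Y_t-\mathbb E_tY_t)\le\zeta\sum_t\mathbb E_tY_t^2+\iota/\zeta.$$

*Proof.* For $z\le1$ we have $e^z\le1+z+z^2$. Hence $\mathbb E_te^{\zeta Y_t}\le\exp(\zeta\mathbb E_tY_t+\zeta^2\mathbb E_tY_t^2)$. Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma 12.** *For any adaptively chosen policies, with probability at least $1-3|X|^2|A|Te^{-\iota}$, the following hold for all $t,x,a,x'$:*
$$\Big|\sqrt{\widehat P_t(x'|x,a)}-\sqrt{P(x'|x,a)}\Big|\le\sqrt{\frac{\iota}{N_t(x,a)}},\qquad\sum_{s=1}^T\frac{q_s(x,a)}{N_s(x,a)}\le6\iota.\tag{2}$$
*On this event,*
$$S:=\sum_{t,x,a}q_t(x,a)\sqrt{\frac{\iota|X_{h(x)+1}|}{N_t(x,a)}}\le\tfrac52\,\iota|X|\sqrt{|A|T}.\tag{3}$$

*Proof.* The first bound is trivial before the first visit. After $n$ visits, Chernoff's bound shows that the empirical frequency $\widehat p$ of a transition with probability $p$ satisfies $n\,\mathrm{kl}(\widehat p,p)\le\iota$, except with probability $2e^{-\iota}$. Use $\mathrm{kl}(\widehat p,p)\ge(\sqrt{\widehat p}-\sqrt p)^2$ and a union bound over $n,x,a,x'$.

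For the second bound, fix $(x,a)$ and apply Lemma 11 with $Y_t=-\mathbb I_t/N_t$ and $\zeta=1/2$. This gives $\frac12\sum_tq_t/N_t\le\sum_t\mathbb I_t/N_t+2\iota$. Moreover, $\sum_t\mathbb I_t/N_t\le2+\ln T\le\iota$.

By Cauchy–Schwarz, layer $h$ contributes at most $\iota\sqrt{6|A|T|X_h||X_{h+1}|}$ to $S$. Finally, $\sum_h\sqrt{|X_h||X_{h+1}|}\le|X|$. ∎

**The good event** is the intersection of the following events. Here $I$ ranges over the step sets of all runs.

- **(G1)** $\sum_{t\in I}\ell_t^\top(q_t-q)\le\mathcal R(T,\delta/(2T))$ for all $q\in\Delta(M)$.
- **(G2)** $\sum_{t\in I}\lambda_t^\top(y_t-G_t^\top q_t)\le\xi$ and $\sum_{t\in I}u_{t,m+1}^\top(\overline G_t^\top q_t-y_t)\le\xi$.
- **(G3)** Every coordinate of $\sum_{t\in I}(G_t-\overline G_t)\lambda_t$ is at most $\xi/H$.
- **(G4)** $\sum_{t=1}^T(g_{t,i}^\top q_t-y_{t,i})\le\xi$ for all $i$.
- **(G5)** The bounds (2) hold. Also, $\big|\sum_{s<t}\mathbb I_s(x,a)(g_{s,i}-\overline g_{s,i})(x,a)\big|\le\sqrt{2\iota N_t(x,a)}$ for all $t,x,a,i$.
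- **(G6)** (`Shield` only.) In each cycle, the sum of $\theta\sigma_t-(1-\sigma_t)v_t^{\mathsf r}$ over the mixed episodes is at most $\xi$.
- **(G7)** (`Shield` only.) Let $v_t^{\mathsf s}$ be the predicted violation of the safety run, and let $Y_t=\varepsilon_t+\sigma_tv_t^{\mathsf s}\in[0,4H]$. Then $\sum_t\mathbb E[Y_t\mid\mathcal F_t]\le\sum_tY_t+2\xi$.

**Lemma 13.** *The good event has probability at least $1-\delta$.*

*Proof.* Index each nonempty run and each cycle by its first episode. There are at most $T$ indices of each kind. Whether episode $t$ belongs to the run with a given index is determined by $\mathcal F_t$ and the coin of episode $t$. The same holds for $\pi_t$, $u_{t,m+1}$ and $\lambda_t$.

We have $\lambda_t\ge0$ and $\|\lambda_t\|_1\le1$, so $\ell_t$ has entries in $[0,1]$. It is fixed before the trajectory is drawn. From the viewpoint of one primal copy, everything else is therefore a loss process of the kind allowed in Definition 3. After the run ends, pad it to $T$ steps with fictitious episodes of zero loss. A union bound shows that (G1) fails with probability at most $\delta/2$.

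Apart from (2), all the other bounds are instances of Azuma–Hoeffding. The terms are centered for the following reasons.

- Given the past, the coin and $G_t$, the mean of $y_t$ is $G_t^\top q_t$. This covers (G4) and the first part of (G2).
- Given $\mathcal F_t$ and the coin, $G_t$ has mean $\overline G_t$ and is independent of the trajectory. This covers (G3) and the second part of (G2). It also covers the second part of (G5), where we apply the inequality to the first $n$ visits, for each $n\le T$ and both signs.
- In a mixed episode, $\theta p_t=(1-p_t)v_t^{\mathsf r}$, and the term in (G6) lies in $[-H,H]$. Being a mixed episode of a given cycle is determined by $\mathcal F_t$.
- The terms in (G7) are centered by definition.

Including Lemma 12, their total failure probability is at most
$$\big(T(3+|X||A|)+m+1+2m|X||A|T+3|X|^2|A|T\big)e^{-\iota}\le10m|X|^2|A|Te^{-\iota}=\delta/2.\qquad∎$$

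## B Omitted Proofs for the Primal Algorithm

In this appendix, $t$, $N_t$ and $\widehat P_t$ refer to the episodes of a single primal copy. The algorithm and its analysis follow Luo et al. (2021), and Lemma 14 follows Jin et al. (2020).

Let $\mathcal P_t$ be the set of layered kernels that satisfy the first inequality of (2) in place of $P$. It is a product, over the pairs $(x,a)$, of boxes intersected with a simplex. Let $q_t^\uparrow(x,a)$ and $q_t^\downarrow(x,a)$ be the maximum and minimum of $q^{P',\pi_t}(x,a)$ over $P'\in\mathcal P_t$. Both are computed by dynamic programming (Jin et al., 2020).

Set $\eta=\min\{1/(24H^3),(H|X||A|T)^{-1/2}\}$ and $\gamma=2\eta H$. The policy $\pi_1$ is uniform. After episode $t$, compute
$$\widehat Q_t(x,a)=\frac{\mathbb I_t(x,a)\sum_{h\ge h(x)}\ell_t(x_{t,h},a_{t,h})}{q_t^\uparrow(x,a)+\gamma},\qquad b_t(x)=\sum_a\pi_t(a|x)\frac{3\gamma H+H(q_t^\uparrow-q_t^\downarrow)(x,a)}{q_t^\uparrow(x,a)+\gamma},$$
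$$B_t(x,a)=b_t(x)+\Big(1+\frac1H\Big)\max_{P'\in\mathcal P_t}\sum_{x'}P'(x'|x,a)\overline B_t(x'),$$
where $\overline B_t(x)=\sum_a\pi_t(a|x)B_t(x,a)$ and $\overline B_t(x_H)=0$. Then update
$$\pi_{t+1}(a|x)\propto\pi_t(a|x)\exp\big(-\eta(\widehat Q_t-B_t)(x,a)\big).$$

**Lemma 14.** *Under (2), $\sum_t\|q_t^\uparrow-q_t^\downarrow\|_1=\mathcal O\big(\iota H|X|\sqrt{|A|T}+\iota^2H^2|X|^3|A|\big)$.*

*Proof.* Fix $t$, write $q=q_t$, and let $\beta(z,a)=2\sqrt{\iota/N_t(z,a)}$. Every $P'\in\mathcal P_t$ has $|\sqrt{P'}-\sqrt P|\le\beta$ entrywise. Therefore
$$|P'-P|(z'|z,a)\le\omega(z,a,z'):=2\beta(z,a)\sqrt{P(z'|z,a)}+\beta(z,a)^2,$$
$$\|(P'-P)(\cdot|z,a)\|_1\le d(z,a):=2\beta(z,a)\sqrt{|X|}.$$
Identity (1), started at $z'$, gives $q^{P',\pi_t}(x|z')\le q(x|z')+f(z')$, where
$$f(z')=\min\Big\{1,\sum_{w,a'}q(w,a'|z')\,d(w,a')\Big\}.$$
Substituting this into (1) yields
$$\sum_{x\ne x_H}\max_{P'\in\mathcal P_t}|q^{P',\pi_t}(x)-q(x)|\le\sum_{z,a,z'}q(z,a)\,\omega(z,a,z')\,\big(H+|X|f(z')\big).$$
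We use four facts:

- $\sum_{z'}\omega\le2\beta\sqrt{|X_{h(z)+1}|}+|X|\beta^2$;
- $\omega f\le Pf^2+2\beta^2$, because $f\le1$;
- $f(z')^2\le H\sum_{w,a'}q(w,a'|z')\,d(w,a')^2$, by Cauchy–Schwarz;
- $\sum_{z,a,z'}q(z,a)P(z'|z,a)\,q(w,a'|z')\le Hq(w,a')$.

They bound the right-hand side by
$$2H\sum_{z,a}q\beta\sqrt{|X_{h(z)+1}|}+7H^2|X|^2\sum_{z,a}q\beta^2 .$$
The norm $\|q_t^\uparrow-q_t^\downarrow\|_1$ is at most twice this. Sum over $t$ using (2) and (3). ∎

**Proof of Theorem 1.** Let $Q_t\in[0,H]$ be the action-value function of $\pi_t$ for the loss $\ell_t$. Let $\mathbb E_t$ condition on the past and on $\ell_t$. Write $\langle\pi,F\rangle_x=\sum_a\pi(a|x)F(x,a)$ and
$$c_t(x)=\gamma H\sum_a\frac{\pi_t(a|x)}{q_t^\uparrow(x,a)+\gamma}.$$
At each pair,
$$\mathbb E_t\widehat Q_t=\frac{q_tQ_t}{q_t^\uparrow+\gamma},\qquad\mathbb E_t\widehat Q_t^2\le\frac{Hq_tQ_t}{(q_t^\uparrow+\gamma)^2}.$$

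We apply Lemma 11 with $\zeta=\gamma/H=2\eta$ to three families of sequences. We intersect the resulting events with (2), which gives $P\in\mathcal P_t$ and $q_t^\downarrow\le q_t\le q_t^\uparrow$. The total failure probability is at most $(3|X|^2|A|T+3|X||A|)e^{-\iota}\le\delta$.

1. Take $Y_t=\widehat Q_t(x,a)\le1/\zeta$. Then $\mathbb E_tY_t+\zeta\mathbb E_tY_t^2\le Q_t\,q_t(q_t^\uparrow+2\gamma)/(q_t^\uparrow+\gamma)^2\le Q_t$. Hence $\sum_t(\widehat Q_t-Q_t)(x,a)\le\iota/\zeta$.
2. Take $Y_t=-\langle\pi_t,\widehat Q_t\rangle_x$. Jensen's inequality gives $\zeta\mathbb E_tY_t^2\le c_t(x)$. Also $\langle\pi_t,Q_t-\mathbb E_t\widehat Q_t\rangle_x\le b_t(x)-2c_t(x)$. Hence $\sum_t\langle\pi_t,Q_t-\widehat Q_t\rangle_x\le\sum_t(b_t-c_t)(x)+\iota/\zeta$.
3. Take $Y_t=\eta\langle\pi_t,\widehat Q_t^2\rangle_x\in[0,1/\zeta]$. Then $\zeta\mathbb E_tY_t^2\le\mathbb E_tY_t\le c_t(x)/2$. Hence $\eta\sum_t\langle\pi_t,\widehat Q_t^2\rangle_x\le\sum_tc_t(x)+\iota/\zeta$.

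Since $b_t\le4H$, we have $B_t\le12H^2$ and $\eta B_t\le1/(2H)$. The usual second-order bound for exponential weights requires only $\eta(\widehat Q_t-B_t)\ge-1$. For every policy $\pi$, it gives
$$\sum_t\langle\pi_t-\pi,\widehat Q_t-B_t\rangle_x\le\frac{\ln|A|}{\eta}+\eta\sum_t\langle\pi_t,(\widehat Q_t-B_t)^2\rangle_x\le\frac{\iota}{\eta}+\sum_t\Big(\eta\langle\pi_t,\widehat Q_t^2\rangle_x+\frac{\overline B_t(x)}H\Big).$$
Adding items 1–3 and then using $P\in\mathcal P_t$, we obtain
$$\begin{aligned}\sum_t\langle\pi_t-\pi,Q_t\rangle_x&\le\frac{3\iota}\eta+\sum_t\Big(b_t(x)+\big(1+\tfrac1H\big)\overline B_t(x)-\langle\pi,B_t\rangle_x\Big)\\&\le\frac{3\iota}\eta+\big(1+\tfrac1H\big)\sum_t\Big(\overline B_t(x)-\sum_{a,x'}\pi(a|x)P(x'|x,a)\overline B_t(x')\Big).\end{aligned}$$
This holds for all $x$ and $\pi$ at once.

Let $q=q^{P,\pi}$. The performance difference identity (Kakade and Langford, 2002) states that $\ell_t^\top(q_t-q)=\sum_xq(x)\langle\pi_t-\pi,Q_t\rangle_x$. Multiply the last display by $q(x)$ and sum over $x$. The bonus terms telescope, leaving
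$$\sum_t\ell_t^\top(q_t-q)\le\frac{3H\iota}{\eta}+\big(1+\tfrac1H\big)\sum_t\overline B_t(x_0).$$
The maximizers in the definition of $B_t$ together form one kernel in $\mathcal P_t$. Unrolling the recursion therefore gives
$$\big(1+\tfrac1H\big)\overline B_t(x_0)\le3\sum_xq_t^\uparrow(x)b_t(x)\le9\gamma H|X||A|+3H\|q_t^\uparrow-q_t^\downarrow\|_1 .$$
Lemma 14, the choice of $\eta$ and the inequality $H\le|X|$ complete the proof. ∎

## C Analysis of a Single Run

**Proof of Lemma 2.** (a) Every score increment lies in $[\theta-H,\theta+H]$, an interval that contains $0$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$Z-\sum_{t\in I}\lambda_t^\top(y_t+\theta\mathbf 1)\le\frac{\ln(m+2)}\mu+\frac{\mu TH^2}2\le\xi.$$
All occupancy measures have the same total mass, so the constant in $\ell_t$ cancels. Thus (G1) reads
$$\kappa R_I(q)+\sum_{t\in I}\lambda_t^\top G_t^\top(q_t-q)\le3\mathcal R(T,\delta/(2T)).$$
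Add the two inequalities, then apply (G2), and then (G3) with $\|q\|_1=H$. The result is
$$\kappa R_I(q)+Z\le3\mathcal R(T,\delta/(2T))+3\xi+\sum_{t\in I}\lambda_t^\top(\overline G_t^\top q+\theta\mathbf 1).$$
The vector $\lambda_t$ lies in the convex hull of $0,e_1,\dots,e_m$. Hence $\lambda_t^\top z\le\phi(z)$ for every $z$, which proves (a).

(b) Before each step all scores are below $4E$, and a step adds at most $2H$. So $Z\le4E+2H$. The sum in (b) is the final value of $Z_i$.

(c) Write $u=u_{t,m+1}$. Then
$$v_t=u^\top(y_t+\theta\mathbf 1)+u^\top(\overline G_t^\top q_t-y_t)+u^\top(\widehat y_t(\pi_t)-\overline G_t^\top q_t).$$
Over $I$, the first terms sum to $Z_{m+1}\le4E+2H$. The second terms sum to at most $\xi$ by (G2). The third term is at most $\varepsilon_t$. Finally, $2H+\xi\le E$. ∎

**Proof of Lemma 3.** By the triangle inequality,
$$\varepsilon_t\le\|q^{\widehat P_t,\pi_t}-q_t\|_1+\sum_{x,a}q_t(x,a)\big\|\widehat G_t[x,a]-G^\circ[x,a]\big\|_\infty+H\|G^\circ-\overline G_t\|_\infty .$$
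The third terms sum to $C$.

By (2), $\|(\widehat P_t-P)(\cdot|x,a)\|_1\le2\sqrt{\iota|X_{h(x)+1}|/N_t(x,a)}$. By (1), the first terms therefore sum to at most $2HS$.

For the second terms, let $C(x,a)=\sum_{s=1}^T\mathbb I_s(x,a)\|\overline G_s-G^\circ\|_\infty$. Each episode visits $H$ pairs, so $\sum_{x,a}C(x,a)=C$. By (G5),
$$\big\|\widehat G_t[x,a]-G^\circ[x,a]\big\|_\infty\le\sqrt{\frac{2\iota}{N_t(x,a)}}+\frac{C(x,a)}{N_t(x,a)}.$$
This is also true before the first visit, when the left side is at most $1$. By (2), the second terms sum to at most $\sqrt2S+6\iota C$.

In total, $\sum_t\varepsilon_t\le(2H+\sqrt2)S+(6\iota+1)C$, which is at most $W$ by (3). ∎

## D Analysis of the Meta-Algorithms

We work on the good event throughout.

**Proof of Theorem 4.** Let $I_0,\dots,I_K$ be the step sets of the runs that are played. Runs $0,\dots,K-1$ have halted, so they have $Z\ge4E$. Lemma 2(a) gives
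$$R_T(q)\le\sum_{k<K}2^k\big(D_{I_k}(q)-3E\big)+2^K\big(D_{I_K}(q)+E\big)\le3E+2^K\big(D(q)-2E\big).$$
This proves the regret bound.

Next we count the runs. Let $q$ attain $D_{\min}$, and consider a halted run $k$ with $2^k\ge T$. Then $2^{-k}R_{I_k}(q)\ge-H\ge-E$, so Lemma 2(a) forces $D_{I_k}(q)\ge2E$. There are at most $D_{\min}/(2E)$ such runs, and only $L-1$ indices have $2^k<T$. Hence
$$K+1\le L+D_{\min}/(2E).$$

By Lemma 2(b) and (G4), $V_T\le(K+1)(4E+2H)+\xi\le5E(K+1)$.

No coin is used, so $\phi(\overline G_t^\top\overline q_t)\le v_t+\varepsilon_t$. Lemmas 2(c) and 3 give $V_T^+\le5E(K+1)+2W$. ∎

**Proof of Theorem 5.** Let $K$ be the level of episode $T$. We use two features of the algorithm. In every cycle except possibly the final one, the reward run has halted. In every cycle that is not the last of its level, the safety run takes exactly $8E/\theta$ steps.

*Step 1: the levels.* We claim that
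$$2^K\rho\le2H\qquad\text{and}\qquad K+1\le L.\tag{4}$$
Both are clear for $K=0$, since $\rho\le H$. Let $K\ge1$.

If a safety run has $\theta\le\rho$, then Lemma 2(a) with $q^\circ$ gives $Z\le E$, so it does not halt. The safety run of level $K-1$ did halt. Thus $\rho<2^{1-K}H$.

Some reward run of level $K-1$ also halted. Since $D(q^\circ)=0$, Lemma 2(a) gives $4E\le E+2^{-K-2}HT$. Thus $2^K\le T$, which proves (4).

*Step 2: the regret.* Consider a cycle of level $k$ whose reward run has step set $I$ and final largest score $Z$. The cycle has at most $8E/\theta$ safety steps. Each adds at most $H$ to the regret, for a total of $2^{k+3}E$. By Lemma 2(a), the regret of the whole cycle is at most
$$2^{k+3}\big(2E-Z+D_I(q)\big).$$
Here $2E-Z\le2E$ in the final cycle, and $2E-Z\le-2E$ in all the others. Each level $k<K$ contains at least one cycle. Therefore
$$R_T(q)\le2^{K+3}D(q)+2^{K+4}E-\sum_{k<K}2^{k+4}E=16E+2^{K+3}D(q).$$
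The regret bound follows from (4).

*Step 3: the violation.* Fix a constraint $i$ and a level with $j$ cycles. By Lemma 2(b), its reward runs contribute at most $j(4E+2H)$ to $\sum_ty_{t,i}$. Its safety run takes at least $(j-1)8E/\theta$ steps. By Lemma 2(b) again, that run contributes at most $4E+2H-8E(j-1)$.

Since $4E+2H\le8E$, the level contributes at most $8E+4H$, whatever $j$ is. By (4) and (G4),
$$V_T\le L(8E+4H)+\xi\le9EL.$$

*Step 4: the positive violation.* Let $q_t^{\mathsf r}$ and $q_t^{\mathsf s}$ be the occupancies of the current policies of the two runs. Let $\varepsilon_t^{\mathsf r}$ and $\varepsilon_t^{\mathsf s}$ be their prediction errors. These quantities, as well as $v_t^{\mathsf r}$, $v_t^{\mathsf s}$ and $p_t$, are determined by $\mathcal F_t$. We have $\overline q_t=(1-p_t)q_t^{\mathsf r}+p_tq_t^{\mathsf s}$. Hence, for every $i$,
$$\overline g_{t,i}^\top\overline q_t\le(1-p_t)(v_t^{\mathsf r}+\varepsilon_t^{\mathsf r})+p_t(v_t^{\mathsf s}+\varepsilon_t^{\mathsf s}-\theta)=\big[(1-p_t)v_t^{\mathsf r}-p_t\theta\big]+\mathbb E[Y_t\mid\mathcal F_t],$$
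where $Y_t\ge0$ is as in (G7). The bracket equals $v_t^{\mathsf r}$ in exposed episodes and is nonpositive in all others. By (G7),
$$V_T^+\le\sum_{t\text{ exposed}}v_t^{\mathsf r}+\sum_{t:\sigma_t=1}v_t^{\mathsf s}+\sum_t\varepsilon_t+2\xi.\tag{5}$$

There are at most $L$ safety runs. By Lemma 2(c), the second sum in (5) is at most $5EL+\sum_{t:\sigma_t=1}\varepsilon_t$.

For the first sum, take a cycle that contains an exposed episode, and let $I$ be the step set of its reward run. Every episode of $I$ is mixed or exposed, and every exposed episode of the cycle lies in $I$. By Lemma 2(c),
$$\sum_{t\in I\text{ exposed}}v_t^{\mathsf r}\le5E+\sum_{t\in I}\varepsilon_t-\sum_{t\in I\text{ mixed}}v_t^{\mathsf r}.\tag{6}$$
Suppose that the cycle is not the last of its level. Then all $8E/\theta$ tokens were spent on safety steps. This happened before the exposed episode, hence before the reward run halted, hence in mixed episodes. By (G6),
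$$\sum_{t\in I\text{ mixed}}v_t^{\mathsf r}\ge8E-\xi\ge5E.$$
For such a cycle, the right side of (6) is at most $\sum_{t\in I}\varepsilon_t$. At most $L$ cycles are the last of their level. The first sum in (5) is therefore at most $5EL+\sum_{t:\sigma_t=0}\varepsilon_t$.

Altogether, $V_T^+\le10EL+2\xi+2\sum_t\varepsilon_t\le11EL+2W$ by Lemma 3. ∎

**Proof of Corollaries 6–9.** In all four cases $\rho\ge0$, so $D_{\min}=0$.

In Corollary 6 we have $C=0$ and $D(q^*)=0$. In Corollary 8 we have $D(q)=0$. Both follow directly from Theorems 4 and 5.

For Corollary 7 we use the same convex combination as Stradi et al. (2024b). Let $\alpha=\rho/(\rho+H)$ and $\widetilde q=\alpha q+(1-\alpha)q^\circ$, for any $q\in\Delta(M)$. Then $\overline g_{t,i}^\top\widetilde q\le\alpha H-(1-\alpha)\rho=0$, so $D(\widetilde q)=0$ and $R_T(\widetilde q)\le16E$. Moreover, $r_t^\top\widetilde q\ge\alpha r_t^\top q$.

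For Corollary 9, the condition $\overline G^\top q^*\le0$ gives
$$\phi(\overline G_t^\top q^*)\le H\|\overline G_t-\overline G\|_\infty\le H\|\overline G_t-G^\circ\|_\infty+C/T.$$
Hence $D(q^*)\le2C$, and Theorem 5 applies. ∎

## E Lower Bounds

Part (i) rescales the two-continuation argument of Mannor et al. (2009). Part (ii) hides the constraint behind a random sign, a device also used by Aggarwal (2026).

**Proof of Theorem 10.** (i) Action 2 always has reward $0$ and cost $-\rho$. In the first $n$ episodes, action 1 has reward $1/2$ and cost $\rho$. There are two continuations.

- In the first instance, action 1 then has reward $1$ and cost $\rho$. Here $C=0$.
- In the second instance, action 1 then has reward $0$. Its cost is $-\rho$ for $n$ episodes and $0$ afterwards. Here $C\le2n\rho=c$.

Both instances have Slater parameter $\rho$. Let $a$ be the expected number of plays of action 1 in the first $n$ episodes. It is the same in both instances.

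In the first instance, $q^*$ is uniform and earns $T/2-n/4$. Since $\mathbb EV_T\le U$, the expected total number of plays of action 1 is at most $T/2+U/(2\rho)$. The expected reward is thus at most $T/2+U/(2\rho)-a/2$. The regret assumption and $\rho\le1$ now give
$$a/2\le n/4+3U/(2\rho).$$

In the second instance, action 1 is feasible on average and earns $n/2$, while the learner earns $a/2$. The expected regret is at least
$$\frac n4-\frac{3U}{2\rho}=\frac{c-12U}{8\rho}.$$

(ii) All rewards are zero. Before play, draw $j$ uniformly from $\{1,2,3\}$, and draw independent uniform signs $s_1,\dots,s_n$. For $t\le n$, set
$$g_t(j)=-\frac{s_t}2-\frac1{12},\qquad g_t(a)=\frac{s_t}2-\frac1{12}\quad\text{for }a\ne j.$$
For $t>n$, all costs equal $-1/12$.

Each outcome of the draw is a deterministic instance with $C\le n/2$. Any strategy with $q(j)=1/2$ has cost $-1/12$ in every episode, so $\rho\ge1/12$.

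Whatever $j$ is and whichever action is played, the observation at $t\le n$ is $-1/12$ plus half of a fresh uniform sign. Hence $\overline q_t$ is independent of $(j,s_t)$. We have $g_t^\top\overline q_t=s_t\big(1-2\overline q_t(j)\big)/2-1/12$. Keeping only the case $s_t=1$ and averaging over $j$ gives
$$\mathbb E\,\phi(g_t^\top\overline q_t)\ge\frac12\Big(\frac16-\frac1{12}\Big)=\frac1{24}.$$
Some outcome of the draw therefore has $\mathbb EV_T^+\ge n/24$. ∎
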